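# Extreme Eigenvalues of Principal Minors of Random Matrices with Heavy-Tailed Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times p$ matrix with i.i.d. entries of mean 0, variance 1 and finite fourth moment. Let $T$ and $V$ be the largest and smallest eigenvalues among all $m\times m$ principal minors of $X^\top X$, where $m\log(ep/m)=o(n)$. With no further tail assumption, we determine $T-n$ and $n-V$ up to constant factors. This replaces the exponential moment condition in a theorem of Hu, Keita and Fu by a necessary and sufficient condition. When $m\to\infty$ and $m=o(p)$, we prove that $n-V\sim2\sqrt{nm\log(p/m)}$ for every such law. In the same range we find the exact first-order asymptotics of $T-n$ for polynomial tails of index greater than 4 and for Weibull tails, throughout the transition from Gaussian to tail-dominated behavior.

## 1 Introduction

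Let $W=X^\top X$, where $X$ is an $n\times p$ matrix with i.i.d. standardized entries. When $p$ is proportional to $n$, four moments suffice to locate both edges of the spectrum of $W$ (Bai and Yin, 1993). Variable selection and compressed sensing require more. The sparse Riesz condition (Zhang, 2010) and the restricted isometry property (Candès and Tao, 2005) concern all principal minors $W_S$ of order $m$ at once, through
$$T=\max_{|S|=m}\lambda_1(W_S),\qquad V=\min_{|S|=m}\lambda_m(W_S).$$

Cai, Jiang and Li (2021) found the asymptotics of these statistics for Gaussian entries and fixed or slowly growing $m$. Feng et al. (2022) obtained Gumbel fluctuations for the GOE analogue with fixed $m$. Dong et al. (2026) found the limit of $T/n$ for fixed $m$, sub-Gaussian entries and $n\asymp\log p$. They also obtained the asymptotics $2\sqrt{m\log(p/m)}$ for Gaussian Wigner matrices with $m\to\infty$ and $m=o(p)$. Our starting point is the following theorem of Hu, Keita and Fu (2023).

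*If the entries are sub-Gaussian and $m=o(n/\log p)$, then*
$$\frac Tn=1+O_p\Big(\sqrt{\frac{m\log p}{n}}\Big),\qquad \frac Vn=1+O_p\Big(\sqrt{\frac{m\log p}{n}}\Big).\tag{1.1}$$

Several upper bounds on these deviations are known for heavier tails. The inequality of Oliveira (2016) and a union bound give $n-V=O_p(\sqrt{nm\log(ep/m)})$ under four moments. Adamczak et al. (2011) and Guédon et al. (2017) treat independent columns with possibly dependent coordinates. For tails $t^{-\alpha}$ and $e^{-t^\beta}$, the bounds of the latter paper contain the terms $\sqrt{nm}\,(p/m)^{(2+\varepsilon)/\alpha}$ and $\sqrt{nm}\log^{1/\beta}(2p/m)$, which exceed the Gaussian order. Kuchibhotla and Chakrabortty (2022) give upper bounds for sub-Weibull rows.

This paper gives matching upper and lower bounds for every entry law with four moments (Theorem 1), and hence an exact criterion for (1.1). For $m\to\infty$ and $m=o(p)$, it also gives the exact constant for $n-V$, and exact formulas for $T-n$ under polynomial and Weibull tails (Theorems 2 and 3). To our knowledge these results are new, apart from the bound just attributed to Oliveira. For bounded $m$ and for $m\asymp p$ we obtain the order but not the constant.

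Several ideas in the proofs come from earlier work. Separating the diagonal of $W$ follows Adamczak et al. (2011) and Guédon et al. (2017). Large entries are handled with the theorem of Seginer (2000). For $V$ we combine Oliveira's truncation of rows with random rounding (Livshyts, 2021). The lower bounds use an incremental greedy search, as Gamarnik and Li (2018) do for submatrices of large average. Entropy constraints on sub-minors appear, for fixed $m$, in Dong et al. (2026).

We write "whp" for "with probability tending to one". The constants $c,C>0$ depend only on the entry law unless stated otherwise. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_i}$ denote the Euclidean or spectral norm, the Frobenius norm and the usual Orlicz norms.

Section 2 introduces the quantities involved, Section 3 states the results, and Section 4 proves them.

## 2 Problem Setting

The entries $x_{ij}$ of $X$ are independent copies of a fixed random variable $\xi$. The rows are $x_i$ and the columns are $X_j$. Let $U_m$ be the set of unit vectors in $\mathbb R^p$ with at most $m$ nonzero coordinates, and put $\|A\|_{(m)}=\sup_{u\in U_m}\|Au\|$. Then $T$ and $V$ are the maximum and minimum of $\|Xu\|^2$ over $U_m$, so allowing minors of order less than $m$ changes neither. Set
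$$\ell=\log(ep/m),\qquad L=m\ell,\qquad \Delta=\sqrt{nL},\qquad K=(n/L)^{1/4}.$$
Thus $\Delta=LK^2=n/K^2$ and $\log p\le L$. There are at most $e^L$ subsets of $\{1,\dots,p\}$ of size at most $m$.

Let $\bar F(t)=\mathbb P(|\xi|\ge t)$, $q(s)=\sup\{t\ge0:\bar F(t)\ge s\}$ and $q_m=q(m/p)$. Then $\mathbb P(|\xi|>q_m)\le m/p\le\bar F(q_m)$. Define
$$\nu(\tau)=\sup_{0\le t\le\tau}\frac{t^2}{\log(e/\bar F(t))},\qquad \kappa=\nu(q_m).$$
The number $\kappa$ is a sub-Gaussian variance parameter for $\xi$ truncated at $q_m$. Finally, put
$$R=\max_i\max_{|S|=m}\sum_{j\in S}x_{ij}^2,\qquad D=\max_j(\|X_j\|^2-n)_+,\qquad M=\max_{i,j}|x_{ij}|,\qquad r=mq_m^2 .$$

## 3 Main Results

The following assumptions hold throughout, with $n\to\infty$.

**Assumption 1.** $p\to\infty$, $2\le m\le p$ and $L=o(n)$.

**Assumption 2.** $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$.

The condition $L=o(n)$ is weaker than $m=o(n/\log p)$. We speak of the *sparse regime* when also $m\to\infty$ and $m=o(p)$. In that regime $m=o(L)$ and $\log p=o(L)$.

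### 3.1 The general case

**Theorem 1.**

(i) *Whp, $c\Delta\le n-V\le C\Delta$ and*
$$c(\Delta+L\kappa+R+D)\le T-n\le C(\Delta+L\kappa+R+D).$$

(ii) *In the sparse regime, $(n-V)/\Delta\to2$ in probability. If also $L\kappa+R+D=o_p(\Delta)$, then $(T-n)/\Delta\to2$ in probability.*

**Remark 1.** The statement for $V$ in (1.1) therefore always holds. The statement for $T$ holds if and only if
$$L\kappa+R+D=O_p(\sqrt{nm\log p}).$$
Here $\kappa$ is deterministic, and $R$ and $D$ are maxima of i.i.d. scalar variables. For sub-Gaussian entries, $\kappa=O(1)$, $R=O_p(L+\log n)$ and $D=O_p(\sqrt{n\log p})$, which recovers (1.1).

**Corollary 1.** *In the sparse regime, suppose that $\mathbb E|\xi|^\gamma<\infty$ for some $\gamma>4$ and that $(np)^{2/\gamma}+m(p/m)^{2/\gamma}=O(\Delta)$. Then $(T-n)/\Delta\to2$ in probability.*

### 3.2 The polynomial tail case

**Theorem 2.** *Suppose that $\bar F$ is regularly varying with index $-\alpha$, where $\alpha>4$. In the sparse regime,*
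$$T-n=(1+o_p(1))\max_{0\le s\le1}\sqrt{\Big(M^2+\frac{\alpha}{\alpha-2}\,r\,s^{1-2/\alpha}\Big)^2+4(1-s)\Delta^2}.$$

**Remark 2.** Let $b=q(1/(np))^2$. Then $M^2/b$ converges in law to a variable $\Phi$ with $\mathbb P(\Phi\le x)=\exp(-x^{-\alpha/2})$.

If $r=o(\Delta)$ and $b/\Delta\to\lambda\in(0,\infty)$, then $(T-n)/\Delta$ converges in law to $\sqrt{4+\lambda^2\Phi^2}$. So the largest entry changes the limit however small $\lambda$ is.

If $b=o(\Delta+r)$, convexity in $s$ gives $T-n=(1+o_p(1))\max\{2\Delta,\alpha r/(\alpha-2)\}$.

### 3.3 The Weibull tail case

For $0<\beta<2$, $y\ge0$ and $0\le w\le1$, define
$$g_y(w)=\max_{0\le s\le1}\big\{y\,s^{1/\beta}+\sqrt{2w(1-s)}\big\},\qquad F_\beta(\theta)=\max_{h\ge0}\big\{2\|g_{h\sqrt\theta}\|_2-h^2\big\},$$
where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Since $\max(y,1)\le\|g_y\|_2\le y+1$, we have $\max(2,\theta)\le F_\beta(\theta)\le\theta+2$.

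**Theorem 3.** *Suppose that $-\log\bar F(t)\sim(t/\sigma)^\beta$ for some $\sigma>0$ and $0<\beta<2$. In the sparse regime,*
$$T-n=(1+o_p(1))\,\Delta\,F_\beta(\theta),\qquad\text{where }\ \theta=\frac r\Delta\sim\sigma^2\sqrt{\frac{m\,\ell^{4/\beta-1}}{n}}.$$

**Remark 3.** We have $F_\beta(\theta)=2$ exactly when
$$\theta\le\theta_\beta:=\inf_{y>0}\frac{y^2}{2\|g_y\|_2-2}.$$
The bounds $g_y(w)^2\le y^2+2w$ and $F_\beta(\theta)\ge\theta$ give $1\le\theta_\beta\le2$. Thus the Gaussian constant persists up to a sharp positive threshold.

For $\beta=1$, which includes the Laplace and logistic laws, $\|g_y\|_2^2$ equals $1+2y^4/3$ if $y^2\le1/2$, and $y^2+1/2+1/(12y^2)$ otherwise. This gives $\theta_1\approx1.68$, and the transition occurs when $m\log^3(p/m)$ is of order $n$.

## 4 Technical Proofs

We use nets, Orlicz norms and the inequalities of Bernstein and Hanson–Wright as in Vershynin (2018). For i.i.d. $\zeta_i\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ gives
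$$\mathbb P\Big(\sum_{i\le n}\zeta_i<n\mathbb E\zeta_1-\sqrt{2nx\,\mathbb E\zeta_1^2}\Big)\le e^{-x}.\tag{4.1}$$
If $\tau\ge\varepsilon K$ for a fixed $\varepsilon>0$, then $n\mathbb E\xi^2\mathbf 1_{|\xi|>\tau}=o(\Delta)$ by Assumption 2. Hence, whp,
$$\min_j\sum_ix_{ij}^2\mathbf 1_{|x_{ij}|\le\tau}\ge n-C\sqrt{n\log p}-o(\Delta).\tag{4.2}$$

The variables $\langle x_1,u\rangle^4$ with $\|u\|=1$ are uniformly integrable. To see this, split $\xi$ into a bounded centered part and a centered part of small $L^4$ norm, and apply Rosenthal's inequality to each. By Jensen's inequality, squares of convex combinations of the $x_{1j}^2$ are also uniformly integrable.

The first two lemmas produce minors with extreme eigenvalues. Their constants may depend on a fixed $\varepsilon\in(0,1)$. Call $y\in\mathbb R^n$ *spread* if $\|y\|^2\le2n$ and $\sum_i\min(y_i^2,K^2)\ge(1-\varepsilon/10)n$.

**Lemma 1.** *For large $n$, every deterministic spread $y$ and every $|z|\le\sqrt{2\ell}$,*
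$$\mathbb P\Big(|\langle X_1,y\rangle-z\sqrt n|\le C\sqrt n,\ \ \big|\|X_1\|^2-n\big|\le C\sqrt{n\ell}\Big)\ge c\,e^{-(1+\varepsilon)z^2/2}.$$

*Proof.* Choose a bounded function $\psi$ with $\mathbb E\psi(\xi)=0$, $\mathbb E\xi\psi(\xi)=1$ and $\mathbb E\psi(\xi)^2\le1+\varepsilon/10$. Let $\bar y$ be $y$ with its coordinates clipped to $[-K,K]$, and put $v=z\sqrt n\,\bar y/\langle\bar y,y\rangle$. Since $\langle\bar y,y\rangle\ge\|\bar y\|^2$, we have $\|v\|^2\le z^2/(1-\varepsilon/10)$ and $\|v\|_\infty\le C/K\to0$.

Tilt the law of $X_1$ by the density $\prod_i(1+v_i\psi(x_{i1}))$. Under the tilted law:

- $\langle X_1,y\rangle$ has mean $z\sqrt n$ and variance at most $Cn$;
- $\|X_1\|^2$ has mean $n+O(\|v\|_1)=n+O(\sqrt{n\ell})$ and variance at most $Cn$;
- the log-density has mean $(\frac12+o(1))\|v\|^2\mathbb E\psi^2\le(1+\varepsilon/2)z^2/2$ and variance at most $Cz^2$.

By Chebyshev's inequality, with tilted probability at least $1/2$ the stated event holds and the log-density is at most $(1+\varepsilon)z^2/2+C$. Undoing the tilt proves the lemma. ∎

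**Lemma 2.** *Suppose that $\ell$ exceeds a large constant. Let $1\le m'\le m$, $0\le w_0<\dots<w_{m'}=1$ and $a_k=\sqrt{w_k-w_{k-1}}$. Let $z_k\in\mathbb R$ and $t_k\ge0$ satisfy*
$$\bar F(t_k)e^{-(1+\varepsilon)z_k^2/2}\ge e^{-(1-\varepsilon)\ell},\qquad1\le k\le m'.\tag{4.3}$$
*Let $u^0$ be a function of $x_1$ with $\|u^0\|^2=w_0$ and at most $m-m'$ nonzero coordinates. Assume that $w_0=0$ or that all $t_k=0$. Then whp some $u\in U_m$ satisfies*
$$\langle x_1,u\rangle\ge\langle x_1,u^0\rangle+\sum_ka_kt_k,\qquad \sum_{i\ge2}\langle x_i,u\rangle^2=n+2\sqrt n\sum_ka_kz_k\sqrt{w_{k-1}}+O\big(\sqrt{n(\ell+m)}\big).$$
*If all $t_k=0$, this also holds conditionally on $x_1$, uniformly in $x_1$.*

*Proof.* Let $X'$ be $X$ without its first row. Lemma 1 applies to its columns with $n-1$ in place of $n$. Let $\sigma_j\in\{\pm1\}$ be the sign of $x_{1j}$. We scan the columns outside the support of $u^0$ in increasing order.

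Given $u^{k-1}$, put $y=X'u^{k-1}/\sqrt{w_{k-1}}$, or $y=(1,\dots,1)$ if $w_{k-1}=0$. Stop if $y$ is not spread. Otherwise accept the next column $j$ for which
$$|x_{1j}|\ge t_k,\qquad|\langle\sigma_jX'_j,y\rangle-z_k\sqrt n|\le C\sqrt n,\qquad\big|\|X_j'\|^2-n\big|\le C\sqrt{n\ell},$$
and set $u^k=u^{k-1}+a_k\sigma_j\mathbf e_j$.

Given the past, each scanned column is accepted with probability at least $\pi_0=ce^{-(1-\varepsilon)\ell}$. At least $p/2$ columns are available. The number $p\pi_0=cme^{\varepsilon\ell-1}$ is at least $4m$ and tends to infinity. By comparison with a binomial variable, whp we do not run out of columns.

Chebyshev's inequality gives $\|X'u^0\|^2=w_0(n+O_p(\sqrt n))$. Expanding squares, whp at every completed step,
$$\|X'u^k\|^2=nw_k+2\sqrt n\sum_{h\le k}a_hz_h\sqrt{w_{h-1}}+O\big(w_k\sqrt{n(\ell+m)}\big).$$
The right side is $w_k(n+O(\Delta))$, so $\|y\|^2\le2n$. Given $x_1$, the vector $u^k$ is determined by the set of accepted columns. There are thus at most $e^L$ possible vectors. By (4.1) with $x=2L$ and uniform integrability, whp all of them satisfy the second condition for being spread. So whp the procedure reaches $u=u^{m'}$. ∎

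We shall often take $t_k=0$, $|z_k|=(1-\varepsilon)\sqrt{2\ell}$ and $w_k^2=w_0^2+(1-w_0^2)k/m'$. Then (4.3) holds, and
$$\sum_ka_k\sqrt{2w_{k-1}}\ge\sum_k\big(a_k\sqrt{w_k+w_{k-1}}-a_k^2\big)\ge\sqrt{m'(1-w_0^2)}-1.\tag{4.4}$$

For upper bounds on $T$ we split the entries at a level $\tau\to\infty$. Let $\mu=\mathbb E(\xi\mid|\xi|\le\tau)\to0$, and define
$$Y_{ij}=(x_{ij}-\mu)\mathbf 1_{|x_{ij}|\le\tau},\qquad B_{ij}=(x_{ij}-\mu)\mathbf 1_{|x_{ij}|>\tau},\qquad H=B-\mathbb EB.$$
Then $X=Y+H$, and $|B_{ij}|\le(1+o(1))|x_{ij}|$ uniformly. Let $G$ be $Y^\top Y$ with its diagonal set to zero. Put $Q(u)=u^\top Gu$ and $\Gamma=\sup_{U_m}|\langle Yu,Hu\rangle|$. We have
$$\|Xu\|^2=\sum_ju_j^2\|Y_j\|^2+Q(u)+2\langle Yu,Hu\rangle+\|Hu\|^2.\tag{4.5}$$

Fix an integer $J$. A *chain* is a tuple $\mathbf P=(P_1,\dots,P_k)$, $k\le J$, of disjoint sets of columns of total size at most $m$. With $P_{<h}=\bigcup_{i<h}P_i$, put
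$$\mathcal E_h^2=2\|G_{P_{<h}\times P_h}\|^2+\|G_{P_h\times P_h}\|^2.$$
If $u$ is supported on the union of the chain and $\omega_h=\|u_{P_1\cup\dots\cup P_h}\|^2$, then Cauchy–Schwarz gives
$$Q(u)\le\sum_h\mathcal E_h\sqrt{\omega_h^2-\omega_{h-1}^2}.\tag{4.6}$$

**Lemma 3.** *Write $\nu=\nu(\tau)$.*

(i) *Whp, $\sup_{U_m}|Q|\le C(\Delta+\nu L)$ and $\Gamma\le C\sqrt{\nu L}\,\|H\|_{(m)}$.*

(ii) *There is $c_0>0$ such that the following holds in the sparse regime when $\nu L\le c_0\Delta$. Let $\pi$ be a function from chains to $(-\infty,\infty]$, determined by $B$, with $\sum_{\mathbf P}e^{-\pi(\mathbf P)}\le e^{o_p(L)}$. Then, uniformly over chains,*
$$\sum_h\mathcal E_h^2\le4n\,\pi(\mathbf P)+o_p(\Delta^2).$$

*Proof.* Condition on $B$. The $Y_{ij}$ are then independent and centered. Their variances are at most $1+o(1)$, their fourth moments are at most $C$, and $\|Y_{ij}\|_{\psi_2}^2\le C\nu$.

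For a symmetric $A$ with $\|A\|_F\le1$, let $\zeta=\sum_{j\ne k}A_{jk}Y_{ij}Y_{ik}$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le2+o(1)$. Two applications of Burkholder's inequality give $\mathbb E\zeta^4\le C$, and Hanson–Wright gives $\|\zeta\|_{\psi_1}\le C\nu$. By Hölder's inequality, $\mathbb E|\zeta|^3e^{|\lambda\zeta|}\le C$ for $|\lambda|\le c/\nu$. Taylor's formula and independence of the rows yield
$$\log\mathbb E\big(e^{\lambda\operatorname{tr}(AG)}\mid B\big)\le n\lambda^2(1+o(1)+C|\lambda|),\qquad|\lambda|\le c/\nu.\tag{4.7}$$

For (i), take $A=uu^\top$, $\lambda=\pm\min(K^{-2},c/\nu)$ and a $1/4$-net on each support. The same nets bound $\Gamma$, since $\langle Yu,Hu\rangle$ is a quadratic form in $u$ with conditional $\psi_2$ norm at most $C\sqrt\nu\,\|Hu\|$.

For (ii), there are at most $e^{L+o(L)}$ chains, so we may replace $\pi$ by $\min(\pi,L)$. Fix a small $\delta>0$ and work on the event $\sum e^{-\pi}\le e^{\delta L}$. The quantity $(\sum_h\mathcal E_h^2)^{1/2}$ is the maximum of $\operatorname{tr}(AG)$ over symmetric $A$ supported on the chain, with $\|A\|_F\le1$ and rank at most one on each block $P_{<h}\times P_h$ and $P_h\times P_h$. Take $\delta$-nets for the singular vectors and for the vector of block coefficients. This gives $e^{O(m)}$ matrices that attain the maximum up to a factor $1-C\delta$.

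Put $x=\pi(\mathbf P)+2\delta L\in[\delta L,2L]$. The choice $\lambda=\sqrt{x/n}$ is allowed in (4.7) if $c_0$ is small. It gives $\mathbb P(\operatorname{tr}(AG)>(2+\delta)\sqrt{nx}\mid B)\le e^{-x}$. Summed over chains and nets, these probabilities total at most $e^{O(m)-\delta L}\to0$. Now let $\delta\to0$. ∎

We use the following theorem of Seginer (2000). *If $A$ is $n\times p$ with i.i.d. centered entries and $1\le h\le2\log\max(n,p)$, then, for an absolute constant $C$,*
$$\mathbb E\|A\|^h\le C^h\big(\mathbb E\max_i\|A_{i\cdot}\|^h+\mathbb E\max_j\|A_{\cdot j}\|^h\big).$$

**Lemma 4.** *Let $A$ be $n\times p$ with i.i.d. entries, whose law may depend on $n$. Suppose that $\rho=\mathbb P(A_{11}\ne0)\le\min(m/p,L/n)$ and $n\mathbb EA_{11}^2=o(\Delta)$. Let $\Theta$ be the largest sum of squares over either a whole column or $m$ entries of one row. Then whp*
$$\|A-\mathbb EA\|_{(m)}^2\le C\Theta+o(\Delta).$$

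*Proof.* First let $m<\log n$. With $N=\max(n,p)$ we have $m\rho\le\log^3(eN)/N$. Consider the bipartite graph of nonzero entries. A subgraph of minimum degree at least 3 whose larger side has $k$ vertices has at least $3k$ edges. The probability that such a subgraph exists on at most $m$ columns is at most
$$\sum_{k\ge1}2kN^{2k}\binom{km}{3k}\rho^{3k}\le\sum_{k\ge1}2k\big(N^2(m\rho)^3\big)^k\to0.$$

So whp, for every $|S|=m$, we can remove the vertices of the graph of $A_S$ one at a time, each having degree at most 2 when removed. Assign each edge to the endpoint removed first. This writes $A_S$ as the sum of a matrix with at most two nonzero entries per row and one with at most two per column. By Cauchy–Schwarz each has squared norm at most $2\Theta$. Also $\|\mathbb EA\|_{(m)}^2\le nm\rho\,\mathbb EA_{11}^2=o(\Delta)$.

Now let $m\ge\log n$. Whp every row has at most $9m$ nonzero entries. Then the largest squared norm $\Omega$ of a row or column is at most $9\Theta$. Fix $\delta\in(0,1)$, put $a=\log(1/\delta)$, and choose $t$ with $\mathbb P(\Omega<t)\le\delta\le\mathbb P(\Omega\le t)$. By independence, a given entry, row or column has squared norm above $t$ with probability at most $a/(np)$, $a/n$ or $a/p$, respectively.

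Whp the entries with square above $t$ lie in distinct rows and columns, so they form a matrix of squared norm at most $\Omega$. The mean of that matrix has squared norm at most $a\mathbb EA_{11}^2\to0$.

Let $A'$ consist of the other entries, and define $\Omega'$ from $A'$ as above. A sum $\Sigma$ of independent variables in $[0,t]$ satisfies $\mathbb P(\Sigma>2kt)\le\mathbb P(\Sigma>t)^k$, by restarting the sum each time it passes $t$. Therefore
$$\mathbb P(\Omega'>2kt)\le n(a/n)^k+p(a/p)^k,$$
and $\|\sqrt{\Omega'}\|_{L^h}\le3\sqrt t$ for each fixed $h$ and large $n$. Centering at most doubles this bound. Seginer's theorem and Markov's inequality give $\mathbb P(\|A'-\mathbb EA'\|>C\sqrt t)\le2^{-h}$ with $C$ absolute. Since $t\le\Omega$ with probability at least $1-\delta$, we finish by letting $h\to\infty$ and $\delta\to0$. ∎

### 4.1 Proof of Theorem 1

**Upper bound on $T-n$.** Fix a small $\varepsilon>0$ and take $\tau=\max(q_m,\varepsilon K)$. Then $\nu(\tau)L\le L\kappa+\varepsilon^2\Delta$, and $B$ satisfies the hypotheses of Lemma 4. We bound its column norms by subtracting (4.2) from $\|X_j\|^2$. This gives, whp,
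$$\|H\|_{(m)}^2\le C(R+D+\sqrt{n\log p})+o(\Delta).$$
Taking $u=\mathbf e_j$ in (4.5) shows that $\|Y_j\|^2\le n+D+2\Gamma$. Hence
$$T-n\le D+\sup_{U_m}Q+4\Gamma+\|H\|_{(m)}^2,$$
and Lemma 3(i) gives the upper bound in (i). Under the hypotheses of (ii), the terms $D$, $\Gamma$ and $\|H\|^2_{(m)}$ are $o_p(\Delta)$. Lemma 3(ii) with $J=1$ and $\pi=L$ gives $\sup Q\le2\Delta+o_p(\Delta)$.

**Upper bound on $n-V$.** For $|S|=m$, put $\Sigma_i=\|x_{i,S}\|^2/m$ and $\chi_i=\mathbf 1_{\Sigma_i\le K^2}$. Let $d_j=\sum_ix_{ij}^2\mathbf 1_{|x_{ij}|\le K}$, and define
$$A=\operatorname{diag}(d_j)_{j\in S}-\sum_i\chi_i\,x_{i,S}x_{i,S}^\top .$$
Then $\lambda_m(W_S)\ge\min_jd_j-\lambda_1(A)$. For a unit $v\in\mathbb R^S$, the form $v^\top Av$ is a sum of $n$ independent copies of
$$\zeta=\sum_jv_j^2x_{1j}^2\mathbf 1_{|x_{1j}|\le K}-\chi_1\langle x_1,v\rangle^2\le K^2.$$
By uniform integrability, uniformly in $v$,
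$$\mathbb E\zeta\le K^{-2}\,\mathbb E\langle x_1,v\rangle^2\Sigma_1\mathbf 1_{\Sigma_1>K^2}=o(K^{-2}).$$
Moreover, $\zeta^2$ is uniformly integrable, and $\zeta$ is within $o(1)$ in $L^2$ of $-\sum_{j\ne k}v_jv_kx_{1j}x_{1k}$, whose second moment is at most 2. The inequality $e^y\le1+y+y^2e^{y_+}/2$ now gives $\mathbb Ee^{\zeta/K^2}\le1+(1+o(1))K^{-4}$. Thus
$$\mathbb P(v^\top Av>y\Delta)\le e^{-(y-1-o(1))L}.$$

Fix $\delta\in(0,1)$. Let $\mathcal N$ consist of the basis vectors and the points of $(\delta/\sqrt m)\mathbb Z^S$ of norm at most 2. By volume, $|\mathcal N|\le(C/\delta)^m$. With $y=2+\delta+\ell^{-1}\log(C/\delta)$, whp $v^\top Av\le y\Delta\|v\|^2$ for all $S$ and all $v\in\mathcal N$.

Bernstein's inequality gives $\sum_i\chi_i\Sigma_i\le n+C\Delta$ for all $S$, whp. With (4.2), this gives $\operatorname{tr}A\ge-Cm\Delta$. Since $A_{jj}\le y\Delta$, we obtain $\sum_j(A_{jj})_-\le(C+y)m\Delta$.

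Given a unit $u\in\mathbb R^S$, round its coordinates independently and without bias to adjacent lattice values. The result $\tilde u$ lies in $\mathcal N$ and has norm at most $1+\delta$. Therefore
$$u^\top Au=\mathbb E_{\tilde u}\,\tilde u^\top A\tilde u-\sum_jA_{jj}\operatorname{var}(\tilde u_j)\le(1+\delta)^2y\Delta+\delta^2(C+y)\Delta.$$
Together with (4.2), this proves $n-V\le C\Delta$. In the sparse regime $\ell\to\infty$, and letting $\delta\to0$ gives $n-V\le(2+o_p(1))\Delta$.

**Lower bounds of order $\Delta$.** Apply Lemma 2 with the choice (4.4), $w_0=0$ and $m'=m$. For $T$ take $z_k>0$. For $V$ take $z_k<0$, after adjoining an independent first row to $X$. Whp,
$$\min(T-n,\,n-V)\ge2(1-\varepsilon)\Delta-C_\varepsilon\sqrt{n(\ell+m)}.$$
This completes the proof of (ii). It also gives the lower bound $c\Delta$ when $m$ and $\ell$ both exceed a large constant $C_1$.

If $\ell\le C_1$, then $m\to\infty$ and $m=o(n)$. For a fixed $S$, the spectral distribution of $(W_S-nI)/\sqrt{nm}$ converges to the semicircle law on $[-2,2]$ under Assumption 2 (Bai and Yin, 1988). So both deviations are at least $\sqrt{nm}\ge c\Delta$ whp.

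If $m\le C_1$, note that $X_1$ is spread whp. Apply Lemma 1 to the other columns, with $y=X_1$, $z=\sqrt\ell$ and $\varepsilon=1/2$. Whp some $j$ has $\langle X_1,X_j\rangle\ge\sqrt{n\ell}/2$ and $|\|X_j\|^2-n|\le C\sqrt{n\ell}$. Since $\|X_1\|^2=n+O_p(\sqrt n)$, the test vectors $\mathbf e_1\pm c\,\mathbf e_j$ give both bounds.

**The remaining lower bounds.** It suffices to show that whp $T-n$ is at least each of $D$, $R-\Delta$ and $L\kappa/8-\Delta$. The first is immediate, as $T\ge n$ whp.

For the second, let $u^{(i)}\in U_m$ maximize $\langle x_i,u\rangle^2$. Call row $i$ bad if $\sum_{k\ne i}\langle x_k,u^{(i)}\rangle^2<n-\Delta$. Given $x_i$, this has probability at most $C/L$. Transform the maxima $\langle x_i,u^{(i)}\rangle^2$ monotonically into independent uniform variables, breaking ties at random. Whp the largest exceeds $1-\sqrt L/n$. The expected number of bad rows above that level is at most $C/\sqrt L$. Hence $T-n\ge R-\Delta$ whp.

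For the third, choose $t\le q_m$ with $t^2/s\ge\kappa/2$, where $s=\log(e/\bar F(t))$.

If $\ell<4s$, then $L\kappa\le8mq_m^2$. Each row has $m$ entries of modulus at least $q_m$ with probability at least $1/2$. So $R\ge L\kappa/8$ whp.

If $\ell\ge4s$, put $a=\lfloor\ell/(2s)\rfloor$. Replacing $X$ by $-X$ if necessary, we have $\mathbb P(\xi\ge t)\ge e^{-s}$. The number of columns whose first $a$ entries are all at least $t$ is binomial. Its mean is at least $pe^{-\ell/2}$, which is at least $em$ and tends to infinity. Whp there are $m$ such columns. Let $u$ be the flat unit vector on the first $m$ of them. The other rows are independent of $u$, so
$$\|Xu\|^2\ge amt^2+n-a-O_p(\sqrt n)\ge n+L\kappa/8-o_p(\Delta).\qquad∎$$

### 4.2 A common reduction for Theorems 2 and 3

In the polynomial case put $\beta=0$ and $b=q(1/(np))^2$. In the Weibull case put $b=0$. In both cases $\mathbb E|\xi|^\gamma<\infty$ for some $\gamma>4$. Define
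$$\Lambda=\Delta+r+b,\qquad t_*=\sqrt{\Lambda/m},$$
so that $t_*\ge q_m$ and $t_*^4\ge n\ell/m$. Fix a small $\varepsilon>0$, and take $\tau=\varepsilon t_*$ and $\rho=\mathbb P(|\xi|>\tau)$.

The function $\log(e/\bar F(t))$ is regularly varying with index $\beta<2$, and at $q_m$ it is asymptotic to $\ell$. Hence, for large $n$,
$$\nu(\tau)L\le2\varepsilon^{2-\beta}\Lambda,\qquad\rho\le e^{-c_\varepsilon\ell},\qquad n\rho^{4/\gamma}\le C_\varepsilon n/t_*^4=o(m).\tag{4.8}$$

Write $B=B^{(1)}+B^{(2)}+B^{(3)}$, according as $|x_{ij}|$ lies in $(\varepsilon t_*,t_*/\varepsilon]$, $(t_*/\varepsilon,\varepsilon\sqrt\Lambda]$ or $(\varepsilon\sqrt\Lambda,\infty)$. For a set $I$ of rows, let $B_I^{(1)}$ be the corresponding submatrix. The next lemma shows that, for each $u$, only boundedly many rows of $B^{(1)}$ matter.

**Lemma 5.** *There is an integer $d=d(\varepsilon)$ with the following property. Put*
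$$\Xi(u)=\max_{|I|\le d}\|B^{(1)}_Iu\|+\|B^{(3)}u\|,\qquad T^*=\sup_{u\in U_m}\big(Q(u)+\Xi(u)^2\big).$$
*Then whp $T-n\le T^*+C\varepsilon^{1-\beta/2}(T^*+\Lambda)$, with $C$ independent of $\varepsilon$. In the Weibull case, $B^{(3)}=0$ whp.*

*Proof.* *Step 1: the matrix $B^{(2)}$.* A column has expected squared norm at most $Cn/t_*^2\le C\Delta/\ell$. For a row, the expectation is at most $C\varepsilon^{\alpha-2}\Lambda$ in the polynomial case, by Karamata's theorem. In the Weibull case it is at most $Cm$, by Cauchy–Schwarz and the bound $\bar F(q_m/\varepsilon)\le e^{-4\ell}$.

In the polynomial case, Potter's bounds give $\mathbb P(\xi^2>bN^{-c})\le CN^{1/4}/(np)$ for $N\in\{n,p\}$ and a small $c>0$. So whp
$$\text{no row has two entries with square above }bn^{-c},\tag{4.9}$$
and no column has two entries with square above $bp^{-c}$. One such entry of $B^{(2)}$ contributes at most $2\varepsilon^2\Lambda$. By Bernstein's inequality, the others contribute at most twice their mean plus $o(b)$, whp in all rows and columns.

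In the Weibull case, if $\ell\ge\log n$ then $npe^{-4\ell}\to0$, so $B^{(2)}=B^{(3)}=0$ whp. If $\ell<\log n$, then whp all entries are at most a fixed power of $\log n$. Then $B^{(3)}=0$, and Bernstein's inequality applies again.

In all cases, whp every row and column of $B^{(2)}$ has squared norm at most $C\varepsilon^2\Lambda$. Its entries are nonzero with probability at most $\min(m/p,C/t_*^4)$, so Lemma 4 gives
$$\|B^{(2)}-\mathbb EB^{(2)}\|_{(m)}\le C\varepsilon\sqrt\Lambda.$$
Also $\|\mathbb EB^{(3)}\|_{(m)}\le C_\varepsilon\sqrt{nm}\,\Lambda^{-3/2}\to0$.

*Step 2: the matrix $B^{(1)}$.* In this step constants may depend on $\varepsilon$, but not on a further small parameter $\delta$. Let $A=(B^{(1)}-\mathbb EB^{(1)})/t_*$ and $Z=(Au)_1$, where $\|u\|\le1$. The entries of $A$ are bounded by $C$, have variance at most $C\rho$, and have squared $\psi_2$ norm at most $C/\ell$. Therefore
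$$\mathbb EZ^2\le C\rho,\qquad\|Z^2\|_{\psi_1}\le C/\ell,\qquad\log\mathbb Ee^{\lambda Z}\le C\rho\lambda^2e^{C|\lambda|\|u\|_\infty}.$$

Call $u$ flat if $\|u\|_\infty\le(\delta m)^{-1/2}$. For flat $u$ and $0\le z\le\sqrt{\delta^3m}$, take $\lambda=\pm c\ell z/\delta$ with $c$ small. For large $n$ this gives $\mathbb P(|Z|>z)\le2e^{-c\ell z^2/(2\delta)}$. Thus $\|\min(Z^2,\delta^3m)\|_{\psi_1}\le C\delta/\ell$.

If $\zeta\ge0$, $\mathbb E\zeta\le C\rho$ and $\|\zeta\|_{\psi_1}\le v\le1$, then Hölder's inequality gives
$$\mathbb Ee^{\lambda\zeta}-1\le\lambda\mathbb E\zeta e^{\lambda\zeta}\le C\lambda\rho^{4/\gamma}\qquad\text{for }\lambda=c/v.$$
By (4.8), a sum of $n$ independent copies of $\zeta$ exceeds $o(m)+Cvx$ with probability at most $e^{-x}$.

Applying this to $Z^2$ on nets gives, whp,
$$\|A\|_{(m)}^2\le Cm,\qquad \|A\|^2_{(\lceil\delta m\rceil)}\le C\delta m.$$
Next put $f(u)^2=\sum_i\min((Au)_i^2,\delta^3m)$. The same estimate gives $f^2\le C\delta m$ on a $\delta$-net of the flat vectors of every support. We have $|f(u)-f(u')|\le\|A(u-u')\|$, and every $u\in U_m$ becomes flat after deleting at most $\delta m$ coordinates. So $f^2\le C\delta m$ on all of $U_m$.

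The set $I=\{i:(Au)_i^2>\delta^3m\}$ therefore has at most $d=\lceil C/\delta^2\rceil$ elements, and $\|A_{I^c}u\|^2\le C\delta m$. On the rows $I$, the centering contributes at most $C\sqrt{dm}\,\rho t_*=o(\sqrt\Lambda)$. Choose $\delta$ so that $C\delta\le\varepsilon^2$. With Step 1 we obtain, whp,
$$\|Hu\|\le\Xi(u)+C\varepsilon\sqrt\Lambda\quad\text{for all }u\in U_m,$$
where $C$ no longer depends on $\varepsilon$.

*Step 3: conclusion.* We have $\mathbb EY_{11}^2\le1$. For $\zeta=Y_{11}^2-\mathbb EY_{11}^2$, Hölder's inequality and $\gamma>4$ give $\mathbb E\zeta^2e^{c|\zeta|/\nu}\le C$. Chernoff's bound then gives, whp,
$$\max_j\|Y_j\|^2\le n+C(\sqrt{n\log p}+\nu\log p)=n+o(\Lambda).$$
By Lemma 3(i) and (4.8), whp $\sup\Xi^2\le T^*+C\Lambda$ and $\Gamma\le C\varepsilon^{1-\beta/2}(T^*+\Lambda)$. Substituting in (4.5) proves the lemma. ∎

Let $\Psi$ denote the asserted equivalent of $T-n$ in Theorem 2 or 3. In both cases $\Lambda=O_p(\Psi)$ and $\Psi=O_p(\Lambda)$. By passing to subsequences, we may assume that $\Delta/\Lambda$ converges.

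If the limit is positive, Lemma 3(ii) applies for small $\varepsilon$, by (4.8). If the limit is zero, then $\sup|Q|\le C\varepsilon^{2-\beta}\Lambda$ whp. We may then replace $G$ by the zero matrix in $T^*$, and the conclusion of Lemma 3(ii) holds trivially for that matrix.

For the upper bounds it thus suffices to prove, for each small fixed $\varepsilon$ and using the conclusion of Lemma 3(ii), that
$$T^*\le\Psi+o_p(\Lambda).\tag{4.10}$$
From now on constants may depend on $\varepsilon$.

### 4.3 Proof of Theorem 2

Put $\phi(s)=\frac{\alpha}{\alpha-2}rs^{1-2/\alpha}$.

**Upper bound.** The expected number of nonzero entries of $B^{(3)}$ is bounded. Whp they lie in distinct rows and columns, and the set $S_0$ of their columns has size at most $\sqrt m$. Then $\|B^{(3)}u\|\le(M+1)\|u_{S_0}\|$.

If $m\le\log^2n$, then by (4.9) each row of $B^{(1)}$ has at most one nonzero entry. Hence $\|B^{(1)}_I\|\le Ct_*=o(\sqrt\Lambda)$, and we may restrict to $I=\emptyset$ below.

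If $m>\log^2n$, we use $p\rho=O(m)$ and $\log n=o(m)$. Whp:

1. each row of $B^{(1)}$ has $O(m)$ nonzero entries;
2. the supports of any two rows share $o(m)$ columns;
3. any $k\le m$ entries of one row have sum of squares at most $\phi(k/m)+o(\Lambda)$.

The first two are binomial estimates. For the third, fix $s\in(0,1]$ and put $t=s^{-1/\alpha}q_m$. When $k\le sm$, the sum is at most $1+o(1)$ times
$$smt^2+\sum_j(x_{ij}^2-t^2)_+\mathbf 1_{|x_{ij}|\le t_*/\varepsilon}.$$
By Karamata's theorem, the last sum has mean at most $(\frac2{\alpha-2}+o(1))smt^2$. Its terms are at most $C\Lambda/m$, so whp it exceeds its mean by at most $o(\Lambda)$ in every row. A finite grid in $s$ makes the bound uniform in $k$.

Given $u$ and a maximizing $I$, let $P_1$ be the part of the support of $u$ that lies in $S_0$ or in the support of a row of $B_I^{(1)}$. Let $P_2$ be the rest of the support. Put $s=|P_1|/m$ and $w=\|u_{P_1}\|^2$.

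Delete from $B^{(1)}_I$ the columns in $S_0$ and those shared by two rows. The deleted part has Frobenius norm $o(\sqrt\Lambda)$, and the remaining rows have disjoint supports. By Cauchy–Schwarz,
$$\Xi(u)^2\le(M^2+\phi(s))\,w+o_p(\Lambda).$$

Given $B$, there are whp only $e^{o(L)}$ possible sets $P_1$. For these, put $\pi(P_1)=0$ and $\pi(P_1,P_2)=\ell|P_2|$. Put $\pi=\infty$ on all other chains. Since $\sum_k\binom pke^{-k\ell}\le e^m$, Lemma 3(ii) and (4.6) give
$$Q(u)\le2\Delta\sqrt{(1-s)(1-w^2)}+o_p(\Delta).$$
Adding the last two displays and maximizing over $w$ proves (4.10).

**Lower bound.** Fix $s,w\in(0,1)$ and $\eta>0$. For each fixed $v>0$, the $\lceil vm\rceil$-th largest of $|x_{12}|,\dots,|x_{1p}|$ is $(1+o_p(1))v^{-1/\alpha}q_m$, by binomial concentration. The $\lceil sm\rceil$ largest squares therefore sum to at least $(1-o_p(1))\phi(s)$.

Restrict $x_1$ to these coordinates and the first one, and rescale it to a vector $u^0$ of squared norm $w$. Apply Lemma 2 with (4.4), $m'=m-\lceil sm\rceil-1$ and a small $\varepsilon$. We get
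$$T-n\ge w(x_{11}^2+\phi(s))+2\Delta\sqrt{(1-s)(1-w^2)}-\eta\Lambda,$$
with conditional failure probability $o(1)$ given $x_{11}$, uniformly in $x_{11}$.

By symmetry the same holds for every entry. For fixed $\eta'>0$, the expected number of entries with $x_{ij}^2>\eta'b$ is bounded, so whp the inequality holds for all of them. Since $b=O_p(M^2)$, it holds whp with $M^2$ in place of $x_{11}^2$. Maximize over a fine finite grid of pairs $(s,w)$ and let $\eta\to0$. This gives $T-n\ge\Psi-o_p(\Lambda)$. ∎

### 4.4 Proof of Theorem 3

**Upper bound.** Fix $\delta\in(0,1/4)$ and let $J=\lceil1/\delta\rceil$. For $|I|\le d$, let $y_j\le Ct_*$ be the norm of column $j$ of $B_I^{(1)}$, and put $s_j(I)=(y_j/q_m)^\beta$. Since $\beta<2$ and $q_m\sim\sigma\ell^{1/\beta}$,
$$\ell s_j(I)\le(1+o(1))\sum_{i\in I}|x_{ij}/\sigma|^\beta,\qquad\text{so}\qquad\mathbb Ee^{(1-\delta)\ell s_j(I)}\le C_\delta.$$
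If $L\le\log^2n$, then $B=0$ whp and only $I=\emptyset$ is needed. Otherwise there are $e^{o(L)}$ choices of $I$.

For a chain with union $P$, define
$$\pi=\ell|P|-(1-\delta)\ell\max_I\sum_{j\in P}s_j(I).$$
Independence of the columns gives
$$\mathbb E\sum e^{-\pi}\le e^{o(L)}\sum_k\binom pk(JC_\delta e^{-\ell})^k=e^{o(L)},$$
so Lemma 3(ii) applies.

Fix $u\in U_m$, a set of $m$ columns containing its support, and a maximizing $I$. Reset $y_j$ and $s_j$ to zero whenever $|u_j|>(\delta m)^{-1/2}$. This affects at most $\delta m$ columns. With $A_j=|u_j|y_j$ we then have
$$\Xi(u)\le\sum_jA_j+C\sqrt{\delta\Lambda},\qquad\sum_jA_j\le C\sqrt\Lambda,\qquad\max_jA_j\le\frac{Ct_*}{\sqrt{\delta m}}.$$

Label the $m$ columns so that $A_1\ge\dots\ge A_m$, and put $w_j=u_1^2+\dots+u_j^2$. Cut the list into at most $J$ consecutive blocks $P_h$ of size at most $\lceil\delta m\rceil$. Within $P_h$, divide $\mathcal E_h^2/(4n\ell)$ into shares $v_j$ proportional to $w_j^2-w_{j-1}^2$. If $u$ vanishes on the block, take $v_j=0$. Then (4.6) reads
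$$Q(u)\le2\Delta\sum_j|u_j|\sqrt{v_j/m}\,\sqrt{w_j+w_{j-1}}.$$

Put $c_j=s_j+v_j$. For every union $P$ of initial blocks, Lemma 3(ii) gives $(1-\delta)\sum_{j\in P}c_j\le|P|+o_p(m)$. Hence whp, simultaneously for all $u$,
$$\sum_{j\le k}c_j\le k+4\delta m,\qquad1\le k\le m.\tag{4.11}$$

Let $\vartheta=1/\beta-1/2>0$. By convexity, $1\le x^{-\vartheta}+\vartheta(x-1)$ for $x>0$. Because the $A_j$ decrease, summation by parts and (4.11) give
$$\sum_jA_j\le\sum_jA_jc_j^{-\vartheta}+4\vartheta\delta mA_1\le q_m\sum_j|u_j|\sqrt{c_j}\,(s_j/c_j)^{1/\beta}+C\sqrt{\delta\Lambda},$$
with the convention $0/0=0$.

Put $h=\sum_jA_j/\sqrt\Delta$ and $g=g_{h\sqrt\theta}$. Using $(\sum_jA_j)^2=2h\sqrt\Delta\sum_jA_j-h^2\Delta$, we obtain
$$Q(u)+\Xi(u)^2\le\Delta\Big(2\sum_j|u_j|\sqrt{c_j/m}\,f_j-h^2\Big)+C\sqrt\delta\,\Lambda,$$
where
$$f_j=h\sqrt\theta\,(s_j/c_j)^{1/\beta}+\sqrt{(w_j+w_{j-1})(1-s_j/c_j)}.$$

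If $s_j=0$, then $u_j^2f_j^2=\int_{w_{j-1}}^{w_j}2w\,dw\le\int_{w_{j-1}}^{w_j}g^2$. Otherwise $f_j\le g(w_{j-1})+(\delta m)^{-1/2}$. Since $g$ is nondecreasing,
$$\Big(\sum_ju_j^2f_j^2\Big)^{1/2}\le\|g\|_2+(\delta m)^{-1/2}.$$
Apply Cauchy–Schwarz and (4.11) with $k=m$, noting that $\Delta\|g\|_2\le C\Lambda$. This gives $T^*\le\Delta F_\beta(\theta)+C\sqrt\delta\,\Lambda$ whp. Letting $\delta\to0$ proves (4.10).

**Lower bound.** Let $h$ attain the maximum in $F_\beta(\theta)$, and put $g=g_{h\sqrt\theta}$. For $0\le k\le m$, define $w_k$ by $\int_0^{w_k}g^2=(k/m)\|g\|_2^2$. Let $s_k$ attain the maximum in $g(w_{k-1})$. For fixed $\eta\in(0,1)$, take
$$t_k=(1-\eta)q_ms_k^{1/\beta},\qquad z_k=(1-\eta)\sqrt{2(1-s_k)\ell}.$$
The tail assumption gives (4.3) for some $\varepsilon=\varepsilon(\eta)>0$ and all large $n$. By Lemma 2 and the inequality $x^2\ge2h\sqrt\Delta\,x-h^2\Delta$, whp
$$T-n\ge(1-\eta)^2\Delta\Big(\frac2{\sqrt m}\sum_ka_kg(w_{k-1})-h^2\Big)-o(\Delta).$$
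Finally,
$$a_kg(w_{k-1})\ge a_kg(w_k)-\sqrt2a_k^2\ge\|g\|_2/\sqrt m-\sqrt2a_k^2.$$
So the bracket is at least $F_\beta(\theta)-o(1)$. Letting $\eta\to0$ completes the proof. ∎

## References

Adamczak, R., Litvak, A. E., Pajor, A., Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.* 34.

Bai, Z. D., Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* 16.

Bai, Z. D., Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Cai, T. T., Jiang, T., Li, X. (2021). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31.

Candès, E. J., Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.

Dong, Z., Jiang, T., Pham, T., Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

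Feng, R., Tian, G., Wei, D., Yao, D. (2022). Principal minors of Gaussian orthogonal ensemble. arXiv:2205.05732.

Gamarnik, D., Li, Q. (2018). Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46.

Guédon, O., Litvak, A. E., Pajor, A., Tomczak-Jaegermann, N. (2017). On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19.

Hu, J., Keita, S., Fu, K. (2023). Extreme eigenvalues of principal minors of random matrix with moment conditions. arXiv:2306.08335.

Kuchibhotla, A. K., Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Inf. Inference* 11.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

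Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Seginer, Y. (2000). The expected norm of random matrices. *Combin. Probab. Comput.* 9.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.

## Supplementary Material: Proof of Corollary 1

We check the hypothesis of Theorem 1(ii). The Fuk–Nagaev inequality (Nagaev, 1979) states that, for independent centered $\zeta_i$, $s\ge2$ and $x>0$,
$$\mathbb P\Big(\sum\zeta_i>x\Big)\le C_sx^{-s}\sum\mathbb E|\zeta_i|^s+\exp\Big(-c_sx^2\Big/\sum\mathbb E\zeta_i^2\Big).$$
We use it with $s=\gamma/2$ and $x=\eta\Delta$, where $\eta>0$ is fixed.

*The term $L\kappa$.* We have $q_m=o((p/m)^{1/\gamma})$, and $\log(e/\bar F(t))\ge\log t$ for large $t$. Hence $\kappa\le C+o((p/m)^{2/\gamma}/\ell)$, so $L\kappa=o(\Delta)$.

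*The term $D$.* Split the entries at a constant level $a$. By Hoeffding's inequality, the centered bounded part contributes $O_p(\sqrt{n\log p})=o_p(\Delta)$. The centered remainder exceeds $\eta\Delta$ in some column with probability at most $C_\eta\mathbb E|\xi|^\gamma\mathbf 1_{|\xi|>a}+pe^{-c\eta^2L}$. Letting $n\to\infty$ and then $a\to\infty$ gives $D=o_p(\Delta)$.

*The term $R$.* With $t^2=\eta\Delta/m\to\infty$,
$$R\le\eta\Delta+\max_i\sum_jx_{ij}^2\mathbf 1_{|x_{ij}|>t}.$$
Since $pt^{-\gamma}=O(m)$, each row sum has mean $o(\Delta)$. Its variance is at most
$$Cpt^{4-\gamma}\le C_\eta\Delta^2\min\big(m^{-1},\,m^{\gamma/2-2}/n\big)\le C_\eta\Delta^2n^{-c}.$$
So some row exceeds its mean by $\eta\Delta$ with probability at most $o(np\Delta^{-\gamma/2})+ne^{-c_\eta n^c}\to0$. Hence $R=o_p(\Delta)$. ∎
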